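\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Scal}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Exact Recovery for a Fixed Support via Constrained Matching Pursuit Is Undecidable on Mixed-Integer Orthants and $\forall\R$-Complete on Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

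\begin{abstract}
Constrained matching pursuit extends orthogonal matching pursuit to sparse vectors lying in a constraint set. Shen and Mousavi characterized the matrices for which it recovers every nonnegative vector with a given support of size two or three. This paper establishes limits on extending such characterizations to other coordinate projection admissible sets. We prove that exact recovery for a fixed support is undecidable on $\R_+^{N_1}\times\Z_+^{N_2}$, for suitable fixed dimensions and rational matrices with unit columns. The same question is decidable on $\R_+^N$ and on $\Z_+^N$. Further, for every closed set $\Lambda\subseteq\R_+$ containing zero, other than $\{0\}$ and $\R_+$, the question on $\R_+^{N_1}\times\Lambda^{N_2}$ is hard for the universal theory of the reals when the dimensions are part of the input. It is complete for this class when $\Lambda=[0,1]$, and also on the cube $[0,1]^N$ when the columns need not be normalized. The lower bounds follow from one explicit construction and hold for every tie-breaking rule.
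\end{abstract}

\section{Introduction}

Greedy algorithms are among the basic tools of sparse recovery. Their analysis often starts from the following question: given a measurement matrix $A$ and an index set $\Scal$, is every vector with support $\Scal$ recovered? For orthogonal matching pursuit (OMP), the answer is governed by Tropp's exact recovery condition \cite{Tropp,FR}, which can be checked in polynomial time. Soussen et al.\ \cite{SGIH} refined this condition to later iterations and found that some index sets are never reached by the OMP. Nonnegative variants are analyzed under coherence assumptions in \cite{BEZ,NSID}.

Shen and Mousavi \cite{SM} introduced constrained matching pursuit for a closed, possibly nonconvex, constraint set. They singled out the coordinate projection (CP) admissible sets, namely, those that are preserved when coordinates are set to zero. They showed that Tropp's condition need not be necessary for vectors whose support is exactly $\Scal$, and they obtained necessary and sufficient conditions on $\R^N_+$ for $|\Scal|=2$ and $|\Scal|=3$ \cite[Theorems 5.3 and 5.4]{SM}. For larger supports they gave a sufficient condition that is verified by linear programs. It is natural to ask whether exact characterizations exist for every support size, and for CP admissible sets other than convex cones.

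This paper shows that the second extension meets severe obstacles, even for Cartesian products of simple subsets of $\R_+$. For rational matrices such that $A_{\bullet\Scal}$ has full column rank, we prove the following.
\begin{itemize}
\item[(a)] On $\R_+^{N_1}\times\Z_+^{N_2}$, exact recovery for a fixed support is undecidable, for suitable fixed dimensions and unit columns (Theorem~\ref{thm:undecidable}). Hence no effectively checkable necessary and sufficient condition exists. With unit columns, the problem is decidable on $\R^N_+$ and on $\Z_+^N$ (Proposition~\ref{prop:upper}).
\item[(b)] Let $\Lambda\subseteq\R_+$ be closed, contain zero, and differ from $\{0\}$ and $\R_+$. On $\R_+^{N_1}\times\Lambda^{N_2}$, with unit columns and varying dimensions, the problem is $\forall\R$-hard (Theorem~\ref{thm:real}). For $\Lambda=\R_+$ it belongs to coNP.
\item[(c)] The problem is $\forall\R$-complete on the convex sets $\R_+^{N_1}\times[0,1]^{N_2}$ with unit columns, and on $[0,1]^N$ with unnormalized columns (Corollary~\ref{coro:box}).
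\end{itemize}
By (b) and (c), unless $\mathrm{NP}=\exists\R$, the description of failure by polynomial-size linear systems, which is available on CP admissible convex cones with unit columns, does not extend even to boxes.

The closest complexity results known to us concern conditions on a matrix rather than the run of an algorithm. These include the hardness of the restricted isometry and null space properties \cite{BDMS,TP}, and the coNP-completeness of uniqueness conditions for sparse integer vectors \cite{LPST}. The noncomputability results of \cite{BHV} concern minimizers computed from inexact input, whereas our input is exact. Integer programming with quadratic constraints is undecidable \cite{Jeroslow}, but our constraint sets involve only bounds and integrality; the nonlinearity comes from the greedy comparison of two coordinates. Our main device is a perturbation of the equality case of the hypotheses in \cite[Theorem 5.4(iv)]{SM}. The idea of obtaining multiplication from addition and a single curved relation, such as inversion, is familiar from \cite{AAM,MS}.

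The paper is arranged as follows. Section~\ref{sect:prelim} recalls the algorithm and proves the upper bounds. Section~\ref{sect:construction} constructs a measurement matrix from a system of inequalities. This construction is applied to integer constraints in Section~\ref{sect:integer} and to general $\Lambda$ and boxes in Section~\ref{sect:real}. Conclusions are drawn in Section~\ref{sect:conclusion}.

{\it Notation}. We write $a_j$ for the $j$th column of $A$, $A_{\bullet\Scal}$ for the submatrix with columns in $\Scal$, and $\mathbf e_j$ for the $j$th coordinate vector. The norm $\|\cdot\|$ is Euclidean, $t_+:=\max(t,0)$, $\Z_+:=\{0,1,2,\ldots\}$, and $\subset$ denotes proper inclusion. When $U=\infty$, the interval $[0,U]$ means $\R_+$. The class $\exists\R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals, and $\forall\R$ consists of their complements. It is known that $\mathrm{NP}\subseteq\exists\R\subseteq\mathrm{PSPACE}$ \cite{Matousek}.

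\section{Constrained Matching Pursuit on Product Sets: Preliminary Results}\label{sect:prelim}

Let $\Pcal=\Pcal_1\times\cdots\times\Pcal_N$, where each $\Pcal_j\subseteq\R$ is closed and contains zero. Such a set is CP admissible. Given $y=Az$ with $z\in\Pcal$, constrained matching pursuit \cite[Algorithm 1]{SM} starts from $\Jcal=\emptyset$ and $v=0$ and repeats two operations.
\begin{itemize}
\item {\it Selection.} Choose $j$ to minimize $\min\{\|y-A(v+t\mathbf e_j)\|^2 : v_j+t\in\Pcal_j\}$, and add $j$ to $\Jcal$.
\item {\it Fitting.} Replace $v$ by a minimizer of $\|y-Ax\|^2$ over $x\in\Pcal$ with $\supp(x)\subseteq\Jcal$.
\end{itemize}
A {\it run} is any sequence produced in this way, with ties resolved arbitrarily.

\begin{definition}\rm
Let $\emptyset\ne\Scal\subset\{1,\ldots,N\}$, and let $A_{\bullet\Scal}$ have full column rank. We say that $A$ achieves {\it exact recovery on $\Pcal$ for $\Scal$} if, for each $z\in\Pcal$ with $\supp(z)=\Scal$, every run reaches $\Jcal=\Scal$.
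\end{definition}

By the rank assumption, the fitting problem is solvable for $\Jcal\subseteq\Scal$, and its only solution for $\Jcal=\Scal$ is $z$. Thus the exact support recovery and the exact vector recovery of \cite{SM} coincide here. A run that selects an index outside $\Scal$ too early can never reach $\Scal$, so we stop it there. In all decision problems below, $A$ is rational and $A_{\bullet\Scal}$ has full column rank.

Fix $z$ with $\supp(z)=\Scal$. A {\it state} is a pair $(\Jcal,v)$, where $\Jcal\subseteq\Scal$ and $v$ solves the fitting problem for $\Jcal$. At a state, define
\[
h:=z-v,\qquad r:=Ah,\qquad \gamma_j:=\langle a_j,r\rangle,\qquad
\Delta_j:=\max_{t:\,v_j+t\in\Pcal_j}\big(2t\gamma_j-t^2\|a_j\|^2\big)\ge0.
\]
We call $\gamma_j$ the {\it correlation} and $\Delta_j$ the {\it gain} of $j$. The algorithm selects an index of largest gain. For a closed set $\Lambda\subseteq\R$ containing zero, let
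\[
\varphi_\Lambda(g):=\max_{t\in\Lambda}\,(2tg-t^2)=g^2-\dist(g,\Lambda)^2 .
\]
If $\Lambda\subseteq\R_+$, this function is continuous and nondecreasing, and $0\le\varphi_\Lambda(g)\le g_+^2$. For $U>0$, the function $\varphi_{[0,U]}$ is strictly increasing on $\R_+$ and equals $g_+^2$ for $g\le U$.

\begin{lemma}\label{lem:basic}
Let $A$ have unit columns. The following hold at every state:
\begin{itemize}
\item[(i)] $\Delta_j=0$ for $j\in\Jcal$, and $\Delta_j=\varphi_{\Pcal_j}(\gamma_j)$ for $j\notin\Jcal$;
\item[(ii)] $\Delta_j\ge 2h_j\gamma_j-h_j^2$; in particular, $0<h_j<2\gamma_j$ implies $j\notin\Jcal$;
\item[(iii)] Let $\Pcal_j=[0,U]$. If $v_j>0$, and in particular if $h_j<0$, then $\gamma_j\ge0$. If $j\in\Jcal$ and $h_j>0$, then $\gamma_j\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from the optimality of $v$ and from $v_j=0$ for $j\notin\Jcal$. For (ii), take $t=h_j$. For (iii), note that $\Delta_j=0$ in both cases, while small negative steps are feasible in the first case and small positive steps in the second.
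\end{proof}

The next lemma is a form of \cite[Theorem 3.1]{SM}.

\begin{lemma}\label{lem:failure}
Exact recovery for $\Scal$ fails if and only if, for some $z$, some run reaches a state with $\Jcal\subset\Scal$ at which an index outside $\Scal$ has the largest gain. Each step before the first such state adds a new index of $\Scal$ with positive gain.
\end{lemma}

\begin{proof}
At such a state the outside index can be selected, and then $\Scal$ is never reached. At any other state with $\Jcal\subset\Scal$, every index of largest gain lies in $\Scal$ and has positive gain. It is therefore not in $\Jcal$.
\end{proof}

We record the upper bounds against which the main results should be compared.

\begin{proposition}\label{prop:upper}
The problem of deciding exact recovery on $\Pcal$ for $\Scal$ is
\begin{itemize}
\item[(i)] in coNP, if $A$ has unit columns and $\Pcal$ is either $[0,1]^N$ or a product of copies of $\R$, $\R_+$ and $\R_-$;
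\item[(ii)] decidable, if $A$ has unit columns and $\Pcal=\Z_+^N$;
\item[(iii)] in $\forall\R$, if $A$ has nonzero columns and each $\Pcal_j$ is an interval with rational or infinite endpoints.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:failure}, failure is witnessed by $z$ and at most $|\Scal|$ states.

(i) Guess the selected indices, the active bounds of each iterate, and the signs of the entries of $z$ and of all correlations. The optimality conditions for fitting are then linear in $z$ and the iterates. So are the comparisons of gains, since the gain of each unselected index is one and the same strictly increasing function of $|\gamma_j|$, $(\gamma_j)_+$ or $(-\gamma_j)_+$. The resulting system of strict and nonstrict linear inequalities is checked in polynomial time.

(ii) The gain of an unselected index is a strictly increasing function of $\max(\gamma_j,\frac12)$, so its comparisons are piecewise linear. For the fitting problem we use Graver's test set argument \cite{Graver}. Consider the lattice $\{(d,Ad): d\in\Z^N,\ \supp(d)\subseteq\Jcal\}$. Its points in each closed orthant form a monoid with a computable finite generating set. Let $\mathcal G$ collect the $d$-components of all these generators.

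Put $f(x):=\|y-Ax\|^2$. If $v$ and $x$ are feasible, then $x-v=\sum_i d^i$ with $d^i\in\mathcal G$ and all $(d^i,Ad^i)$ in one orthant. Each $v+d^i$ is feasible. Since $\langle Ad^i,Ad^j\rangle\ge0$, we have $f(x)-f(v)\ge\sum_i[f(v+d^i)-f(v)]$. Thus a feasible $v$ is optimal if and only if $2\langle Ad,A(z-v)\rangle\le\|Ad\|^2$ for all $d\in\mathcal G$ with $v+d\ge0$. Failure is therefore a sentence of Presburger arithmetic, which is decidable.

(iii) The fitting problems and the one-dimensional problems defining the gains are convex quadratic programs. Their optimality conditions express failure by an existential sentence of polynomial size.
\end{proof}

\section{Construction of a Measurement Matrix from a System of Inequalities}\label{sect:construction}

Let $\Lambda\ne\{0\}$ be a closed subset of $\R_+$ containing zero, and put $\sigma:=\sqrt{\varphi_\Lambda}$. A coordinate constrained to $\Lambda$ with correlation $g$ has the same gain as a coordinate constrained to $\R_+$ with correlation $\sigma(g)$. We show that exact recovery can express systems of strict linear inequalities on points of the graph of $\sigma$.

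\begin{definition}\rm
A {\it $\Lambda$-point} is a triple $(k,g,s)$ such that $0<k\in\Lambda$, $s=\sigma(g)$, and
\begin{equation}\label{eqn:range}
|g-k|<k/100,\qquad |s-k|<k/100 .
\end{equation}
A {\it system} is a list of $n'$ homogeneous linear forms with rational coefficients in the variables $(k_i,g_i,s_i)$, $i=1,\ldots,n$. It is {\it solvable over $\Lambda$} if there are $n$ $\Lambda$-points at which all the forms are positive.
\end{definition}

\begin{theorem}\label{thm:construction}
Given a system, one can compute in polynomial time a rational matrix $A$ with $N=41n+n'+3$ linearly independent unit columns, and index sets $\Qcal\subset\Scal$ with $|\Scal|=N-1$, having the following property. Let $\Lambda$ be as above, let $35N\sup\Lambda\le U\le\infty$, and set $\Pcal_j=\Lambda$ for $j\in\Qcal$ and $\Pcal_j=[0,U]$ for $j\notin\Qcal$.
\begin{itemize}
\item[(i)] If the system is not solvable over $\Lambda$, then $A$ achieves exact recovery on $\Pcal$ for $\Scal$.
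\item[(ii)] If it is solvable over $\Lambda$, then there is $z\in\Pcal$ with $\supp(z)=\Scal$ for which no run reaches $\Scal$.
\end{itemize}
The sets $\Qcal$ and $\Scal$ depend only on $n$ and $n'$.
\end{theorem}

We outline the construction before giving it. A {\it block} of three columns stores a triple $(k,g,s)$, and the first index selected from the block reveals on which side of the curve $s=\sigma(g)$ the triple lies. A {\it probe} is a pair of columns. Both can be selected ahead of certain {\it guard} columns only if prescribed linear inequalities hold at that moment. The single column outside $\Scal$ can win only when both columns of every probe, and no guard, have been selected.

\subsection{The Matrix}

Append to the system the $4n$ forms expressing (\ref{eqn:range}). Scale every form so that its coefficient vector has $\ell_1$-norm at most one.

\medskip\noindent{\bf Blocks.}
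There are $2n$ blocks, labeled $\beta=(i,\pm)$ and spanning mutually orthogonal subspaces. Each has three indices $p,q,c$, whose columns have the Gram matrix
\[
M=\begin{bmatrix}1&\frac14&0\\ \frac14&1&-\frac14\\ 0&-\frac14&1\end{bmatrix},\qquad
M^{-1}=\frac1{14}\begin{bmatrix}15&-4&-1\\-4&16&4\\-1&4&15\end{bmatrix}.
\]
The set $\Qcal$ consists of the indices $q$. All other indices of $A$ are called {\it continuous}. The {\it leader} of $(i,+)$ is $p$ and its {\it follower} is $q$; in $(i,-)$ the roles are reversed. In each block define the linear forms
\[
(\wh h_p,\wh h_q,\wh h_c)^T:=M^{-1}(\gamma_p,\gamma_q,\gamma_c)^T.
\]
The rows of $M^{-1}$ have $\ell_1$-norm less than $2$.

\medskip\noindent{\bf Tests.}
A {\it test} is a linear form $T_l$ in the correlations of the block indices, which we display as the inequality $T_l>0$. The {\it global tests} are:
\begin{itemize}
\item[(G1)] $0<\wh h_j<2\gamma_j$ for $j=p,q,c$, in each block;
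\item[(G2)] $\gamma_c<\gamma_p$, $\ \gamma_q<2\gamma_p$, $\ \gamma_p<2\gamma_q$ and $\gamma_p<2\wh h_q$, in each block;
\item[(G3)] $\gamma_{q(i,-)}<\gamma_{q(i,+)}$ for each $i$;
\item[(G4)] each form of the system, with $k_i$ replaced by $\wh h_{q(i,+)}$ and $g_i$ by $\gamma_{q(i,+)}$, and with $s_i$ replaced by $\gamma_{p(i,-)}$ if its coefficient is positive and by $\gamma_{p(i,+)}$ otherwise.
\end{itemize}
The three {\it local tests} of a block are
\begin{equation}\label{eqn:local}
0<\wh h_{\rm follower}<2\gamma_{\rm follower},\qquad 2\gamma_{\rm leader}<\gamma_{\rm follower}.
\end{equation}
There are $\nu:=31n+n'$ tests in all. Each has the form $T_l=\sum_j\theta_{lj}\gamma_j$ with $\sum_j|\theta_{lj}|\le5$. Put $w_l:=\frac15\sum_j\theta_{lj}a_j$, so that $\|w_l\|\le1$ and $\langle w_l,r\rangle=T_l/5$.

\medskip\noindent{\bf Probes, guards and the outside column.}
There are $2n+1$ probes $\pi$. Probe $0$ owns the global tests, and probe $\beta$ owns the local tests of block $\beta$. We write $l\in\pi$ when $\pi$ owns $T_l$. Take orthonormal vectors $u_\pi,u'_\pi,f_l,f_*$, all orthogonal to the blocks, and set
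\[
\eps:=10^{-4}N^{-4},\qquad \eta:=\frac1{400N^2}.
\]
Probe $\pi$ has two indices $b,b'$, each test has a guard index $l$, and there is one further index $*$. Their columns are
\begin{align*}
a_b&:=\tfrac14u_\pi+\tfrac{\sqrt{15}}4u'_\pi, & a_{b'}&:=\tfrac14u_\pi-\tfrac{\sqrt{15}}4u'_\pi,\\
a_l&:=\tfrac12u_\pi+\kappa_lf_l-\eps w_l\quad(l\in\pi), & a_*&:=\frac1{\nu-0.1}\sum_l\kappa_lf_l+\kappa_*f_* .
\end{align*}
The positive numbers $\kappa_l$ and $\kappa_*$ are chosen to give unit columns. Thus $\kappa_l^2=\frac34-\eps^2\|w_l\|^2\in[\frac12,\frac34]$, and $\kappa_*$ exists because $\frac34\nu<(\nu-0.1)^2$. These $N$ columns are linearly independent and have a rational Gram matrix. Let $\Scal$ consist of all indices except $*$.

At any state, put $\rho_\pi:=\langle u_\pi,r\rangle$. Direct calculation gives
\begin{align}
&\rho_\pi=\tfrac14(h_b+h_{b'})+\tfrac12\sum_{l\in\pi}h_l,\qquad
\gamma_b=\tfrac14\rho_\pi+\tfrac{15}{16}(h_b-h_{b'}),\qquad \gamma_b+\gamma_{b'}=\tfrac12\rho_\pi,\label{eqn:probe}\\
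&\gamma_l=\tfrac12\rho_\pi+\kappa_l^2h_l-\eps\langle w_l,r\rangle\quad(l\in\pi),\qquad
\gamma_*=\frac1{\nu-0.1}\sum_l\kappa_l^2h_l,\label{eqn:guard}\\
&|\wh h_j-h_j|\le2\eps\sum_l|h_l|\quad\mbox{for each block index }j.\label{eqn:hat}
\end{align}
A block or probe is {\it untouched} if none of its indices is in $\Jcal$. A probe is {\it complete} if $b,b'\in\Jcal$. As long as $\Jcal$ contains no guard, the fitting problem splits by orthogonality into a separate problem for each block and each probe. In particular, $\gamma_j=\langle a_j,y\rangle$ for each index $j$ of an untouched block or probe.

\subsection{A Bound on the Residual}

\begin{lemma}\label{lem:bound}
At any state, let $G:=\max_{j\in\Scal}\sqrt{\Delta_j}$. Then $\eps\|r\|\le\eta G$, and $G>0$ whenever $\Jcal\ne\Scal$.
\end{lemma}

\begin{proof}
Let $j\in\Scal$ be continuous with $h_j\neq 0$. For $0<t\le|h_j|$, the step $t\operatorname{sgn}(h_j)$ is feasible, so $\operatorname{sgn}(h_j)\gamma_j\le(G^2+t^2)/(2t)$. Taking $t=\min(G,|h_j|)$, or $t\downarrow0$ if $G=0$, yields $h_j\gamma_j\le G|h_j|+G^2$. For $j\in\Qcal$, Lemma~\ref{lem:basic}(ii) gives $h_j\gamma_j\le\frac12(G^2+h_j^2)$. Summing over $j$, we obtain
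\begin{equation}\label{eqn:X}
X:=\|r\|^2-\tfrac12\|h_\Qcal\|^2\le\sqrt N\,G\|h\|+NG^2 .
\end{equation}

Let $h_D$ and $h_L$ be the parts of $h$ on the block indices and on the guards, respectively. Let
\[
Y:=\sum_\pi\big[\rho_\pi^2+\tfrac{15}{16}(h_b-h_{b'})^2\big].
\]
By orthogonality,
\[
\|r\|^2=\Big\|\sum_{j\text{ in a block}}h_ja_j-\eps\sum_lh_lw_l\Big\|^2+\sum_l\kappa_l^2h_l^2+Y .
\]
The quadratic form of $M$ is at least $\frac12(h_p^2+h_c^2)+\frac34h_q^2$. Using $\|x-x'\|^2\ge\frac34\|x\|^2-3\|x'\|^2$ and $3\eps^2N\le\frac14$, we deduce that
\[
X\ge\tfrac1{16}\|h_D\|^2+\tfrac14\|h_L\|^2+Y.
\]
By (\ref{eqn:probe}), $h_b^2+h_{b'}^2\le16\rho_\pi^2+4\nu\sum_{l\in\pi}h_l^2+\frac12(h_b-h_{b'})^2$. Hence
\[
\|h\|^2\le\|h_D\|^2+(1+4\nu)\|h_L\|^2+16Y\le20NX .
\]
Together with (\ref{eqn:X}), this implies $\|h\|\le21N^{3/2}G$. Therefore $\|r\|\le\|h\|_1\le21N^2G$, which gives the first claim. The second holds because $h\ne0$ when $\Jcal\ne\Scal$.
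\end{proof}

\subsection{From a Failing Run to a Solution}

\begin{lemma}\label{lem:final}
Suppose $*$ has the largest gain at a state with $\Jcal\subset\Scal$, and let $\Gamma:=\gamma_*$. Then $\Gamma>0$, every probe is complete, no guard is in $\Jcal$, and
\begin{equation}\label{eqn:size}
\kappa_l^2z_l\ge0.8\,\Gamma,\qquad z_l\le3\Gamma\qquad\mbox{for every guard }l .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Gamma_+^2\ge\Delta_*\ge G^2>0$, we have $\Gamma\ge G>0$. By Lemma~\ref{lem:bound}, $\eps|\langle w_l,r\rangle|\le\eta\Gamma$ for all $l$. Moreover, every continuous index $j\notin\Jcal$ satisfies $\gamma_j\le\Gamma$.

We first show that $\rho_\pi\ge-\nu\eta\Gamma$ for each $\pi$. Suppose $\rho_\pi<0$, and assume by symmetry that $h_b\le h_{b'}$. Then $\gamma_b<0$ by (\ref{eqn:probe}), so $0\le h_b\le h_{b'}$ by Lemma~\ref{lem:basic}(iii). If $l\in\pi$ has $h_l<0$, then $\gamma_l\ge0$, and (\ref{eqn:guard}) gives $h_l\ge-2\eta\Gamma$. The claim now follows from the first formula in (\ref{eqn:probe}).

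Consequently, (\ref{eqn:guard}) yields
\[
\kappa_l^2h_l\le\gamma_l+(\tfrac\nu2+1)\eta\Gamma\le\gamma_l+\frac{\Gamma}{400N}.
\]
For $l\notin\Jcal$, this is at most $(1+\frac1{400N})\Gamma$. For $l\in\Jcal$, either $h_l\le0$ or $\gamma_l\le0$, so that $\kappa_l^2h_l\le\frac\Gamma{400N}$. The $\nu$ numbers $\kappa_l^2h_l$ sum to $(\nu-0.1)\Gamma$. Hence each is at least $(0.9-\frac1{400})\Gamma$. This shows that no guard is in $\Jcal$, so $h_l=z_l$ and (\ref{eqn:size}) holds.

Finally, suppose a probe $\pi$ is incomplete, say $b'\notin\Jcal$. Then $h_{b'}>0$. Let $H:=\frac12\sum_{l\in\pi}z_l$. By (\ref{eqn:size}) and $\kappa_l^2\le\frac34$, we have $H\ge\frac8{15}\Gamma$. If $h_b\ge0$, then $\rho_\pi\ge H$. If $h_b<0$, then $\gamma_b\ge0$, and (\ref{eqn:probe}) gives first $h_b\ge-\frac4{15}\rho_\pi$ and then $\rho_\pi\ge\frac{15}{16}H$. In both cases $\rho_\pi\ge\Gamma/2$. Any guard $l\in\pi$ then has $\gamma_l\ge(0.25+0.8-\eta)\Gamma>\Gamma$, a contradiction.
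\end{proof}

\begin{proposition}\label{prop:sound}
If exact recovery on $\Pcal$ for $\Scal$ fails, then the system is solvable over $\Lambda$.
\end{proposition}

\begin{proof}
Take a vector $z$ and a run as in Lemma~\ref{lem:failure}, up to the first state at which $*$ has the largest gain. Let $\Gamma$ be as in Lemma~\ref{lem:final}, and put $\mu:=4\Gamma/\eps$. No guard is selected in this run. Thus (\ref{eqn:hat}) and (\ref{eqn:size}) show that, at each of its states,
\begin{equation}\label{eqn:hat2}
|\wh h_j-h_j|\le6\eps N\Gamma\le\mu/4 .
\end{equation}

\noindent$\bullet$ Step 1: every test is passed. Fix a probe $\pi$, and consider the state at which its second index is selected. By symmetry, assume that $b\in\Jcal$ and that $b'$ is being selected. The index $b$ had positive gain while the probe was untouched, so $\langle a_b,y\rangle>0$. Hence $v_b>0$ at the present state. It follows that $\gamma_b\ge0$ and $\gamma_{b'}\le\rho_\pi/2$. Since $b'$ has the largest gain and this gain is positive, $\gamma_l\le\gamma_{b'}$ for every $l\in\pi$. By (\ref{eqn:guard}) and (\ref{eqn:size}), $\eps T_l/5\ge\kappa_l^2z_l\ge0.8\,\Gamma$. Thus $T_l\ge\mu$ at this state for all $l\in\pi$.

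\noindent$\bullet$ Step 2: the global tests see untouched blocks. At the state given by Step 1 for probe $0$, tests (G1) and (\ref{eqn:hat2}) imply $0<h_j<2\gamma_j$ for every block index $j$. By Lemma~\ref{lem:basic}(ii), all blocks are untouched there. Hence the global tests are at least $\mu$ at the correlations $\gamma_j^0:=\langle a_j,y\rangle$, and the corresponding $\wh h_j$ is within $\mu/4$ of $z_j$. In particular, (G1) and (G2) give
\[
0<\gamma_c^0<\gamma_p^0<2z_q\le U.
\]
So in an untouched block, $p$ has gain $(\gamma_p^0)^2$, $c$ has a smaller gain, and $q$ has gain $\sigma(\gamma_q^0)^2$.

\noindent$\bullet$ Step 3: each leader is selected first in its block. Consider the state given by Step 1 for probe $\beta$. The first two tests in (\ref{eqn:local}) show, as in Step 2, that the follower is not in $\Jcal$. The third test is violated by the correlations $\gamma^0$, in view of (G2), so the block is not untouched. The first index selected from the block is neither the follower nor $c$. It is therefore the leader.

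\noindent$\bullet$ Step 4: the solution. Set $k_i:=z_{q(i,+)}$, $g_i:=\gamma^0_{q(i,+)}$ and $s_i:=\sigma(g_i)$. By Step 3, (G3) and the monotonicity of $\sigma$,
\[
\gamma^0_{p(i,-)}\le\sigma\big(\gamma^0_{q(i,-)}\big)\le s_i\le\gamma^0_{p(i,+)} .
\]
It follows from (G4) and (\ref{eqn:hat2}) that every form is at least $\mu-\mu/4>0$ at these triples. The forms include (\ref{eqn:range}), and $0<k_i\in\Lambda$. Hence the triples are $\Lambda$-points solving the system.
\end{proof}

\subsection{From a Solution to a Failing Vector}

\begin{proposition}\label{prop:complete}
If the system is solvable over $\Lambda$, then there is $z\in\Pcal$ with $\supp(z)=\Scal$ for which every run selects $*$ before any guard.
\end{proposition}

\begin{proof}
Let $(k_i,g_i,s_i)$ be a solution, and let $\bar k:=\max_ik_i$. Assign the triple $(k_i,g_i,s_i+\delta)$ to block $(i,+)$, and the triple $(k_i,g_i-\delta',s_i-\delta)$ to block $(i,-)$. Choose $\delta>0$ small and then $\delta'>0$ smaller still, so that these triples satisfy (\ref{eqn:range}), the forms remain positive after the substitutions in (G4), and $\sigma(g_i-\delta')>s_i-\delta$.

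For a block $\beta$ with assigned triple $(k,g,s)$, set
\[
z_q:=k,\qquad z_p:=s-\tfrac14k,\qquad z_c:=s-\tfrac14k-4(g-k),\qquad \lambda_\beta:=0.9k .
\]
Set $\lambda_0:=2\bar k$. For a small $\tau>0$ to be fixed below, and for each guard and each probe, set
\[
z_l:=\tau/\kappa_l^2,\qquad z_b:=\tfrac{256}{15}\lambda_\pi-\sum_{l\in\pi}z_l,\qquad z_{b'}:=\tfrac{64}{15}\lambda_\pi-\sum_{l\in\pi}z_l .
\]
For small $\tau$, these entries lie in $(0,35\bar k)$. Thus $z\in\Pcal$ and $\|r\|\le\|y\|\le\|z\|_1\le U$. Every unselected continuous index therefore has gain $(\gamma_j)_+^2$. We next compute the correlations at states containing no guard.

\medskip\noindent{\it Probes.} Since $u_\pi=2(a_b+a_{b'})$, the projection of $y$ onto the plane of probe $\pi$ is $\frac{64}{15}\lambda_\pi(4a_b+a_{b'})$. Using $\langle a_b,a_{b'}\rangle=-\frac78$, we obtain
\begin{equation}\label{eqn:table}
\big(\gamma_b,\ \gamma_{b'},\ \tfrac12\rho_\pi\big)=
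\begin{cases}
\lambda_\pi\,(\frac{40}3,\,-\frac{32}3,\,\frac83)&\mbox{if the probe is untouched},\\
\lambda_\pi\,(0,\,1,\,1)&\mbox{if only $b$ is selected},\\
(0,\,0,\,0)&\mbox{if the probe is complete}.
\end{cases}
\end{equation}

\noindent{\it Blocks.} First let $\tau=0$, so that $\wh h_j=h_j$. By (\ref{eqn:range}), $z_p/k\in(0.74,0.76)$ and $z_c/k\in(0.7,0.8)$.
\begin{itemize}
\item An untouched block has correlations $(\gamma_p,\gamma_q,\gamma_c)=(s,g,\gamma^0_c)$, where $\gamma_c^0=z_c-k/4\in(0.45k,0.55k)$. Its leader has strictly the largest gain in the block, $\gamma_p>0.99k$, and all correlations have modulus less than $1.01k$. When all blocks are untouched, all global tests are positive.
\item If only $p$ is selected, the correlations are $(0,\,g-s/4,\,\gamma_c^0)$, and $h_q=k$.
\item If only $q$ is selected, then $v_q=t$ is a point of $\Lambda$ nearest to $g$, so that $|t-g|<k/100$. The correlations are $(s-t/4,\,g-t,\,\gamma_c^0+t/4)$, and $h_p=z_p$.
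\end{itemize}
Thus, when only the leader is selected, the correlation of the follower lies in $(0.73k,0.77k)$, all correlations have modulus less than $0.81k$, and all local tests exceed $0.4k$.

These bounds follow from strict inequalities on the untouched correlations, whichever nearest point $t$ is used. Hence they persist for small $\tau>0$. Fix $\tau<\min_ik_i/100$ so small that they hold and that $\eps T_l/5>\tau$ in two situations: for each global test when all blocks are untouched, and for each local test when only the leader of its block is selected.

\medskip
Call a state {\it regular} if
\begin{itemize}
\item[(a)] $\Jcal$ contains no guard, and in each probe $b'\in\Jcal$ implies $b\in\Jcal$;
\item[(b)] all blocks are untouched unless probe $0$ is complete;
\item[(c)] no index of block $\beta$ other than its leader is in $\Jcal$ unless probe $\beta$ is complete.
\end{itemize}
The initial state is regular. We claim that, at a regular state, the algorithm either selects $*$ or moves to a regular state. By Lemma~\ref{lem:bound}, the largest gain is positive, so each step selects a new index. The claim therefore implies the proposition.

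We first show that no guard $l\in\pi$ has the largest gain. By (\ref{eqn:guard}), $\gamma_l=\frac12\rho_\pi+\tau-\eps T_l/5$. If $\pi$ is incomplete, then (b) and (c) give $|T_l|/5\le1.01k$, where $k$ belongs to the block of $\pi$, or $k=\bar k$ when $\pi=0$. There are three cases.
\begin{itemize}
\item If $\pi$ is untouched, then $\gamma_l<3\lambda_\pi<\gamma_b$ by (\ref{eqn:table}).
\item Suppose only $b$ is selected. If $\pi=0$, or if the leader of the block of $\pi$ is selected, then the choice of $\tau$ gives $\gamma_l<\lambda_\pi=\gamma_{b'}$. Otherwise that block is untouched, and $\gamma_l<0.92k<\gamma_p$.
\item Suppose $\pi$ is complete and $l$ has the largest gain. Then $G\le\gamma_l\le\tau+\eta G$ by Lemma~\ref{lem:bound}. Since $\eta<0.1/\nu$, we get
\[
\gamma_l\le\frac\tau{1-\eta}<\frac{\nu\tau}{\nu-0.1}=\gamma_*,
\]
a contradiction.
\end{itemize}
In an untouched probe, $b'$ has zero gain. Hence (a) is preserved.

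By (\ref{eqn:table}), an incomplete probe $\pi$ contains an index of gain at least $\lambda_\pi^2$. For $\pi=0$, this exceeds $(1.01\bar k)^2$, so (b) is preserved. Now let probe $\beta$ be incomplete. If block $\beta$ is untouched, only its leader can be selected from it. If its leader is already selected, all gains in the block are less than $(0.81k)^2<\lambda_\beta^2$. Hence (c) is preserved, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Statements (i) and (ii) follow from Propositions~\ref{prop:sound} and~\ref{prop:complete}. It remains to make the matrix rational. The algorithm depends on $A$ only through its Gram matrix, which is rational, positive definite and computable in polynomial time. Factor it as $LDL^T$ with rational $L$ and rational diagonal $D$. Each diagonal entry $x/x'=xx'/x'^2$, with $x,x'$ positive integers, is a sum of polynomially many rational squares, which are read off from the binary expansion of $xx'$. Hence $D=C^TC$ for a rational matrix $C$, and we take $A:=CL^T$.
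\end{proof}

\begin{remark}\rm\label{rem:size}
We comment on the shape of $A$ and on the role of the probes.
\begin{itemize}
\item[(a)] If running time is immaterial, Lagrange's four-square theorem gives a rational $A$ with exactly $4N$ rows.
\item[(b)] The matrix can be made underdetermined, at the cost of linear independence outside $\Scal$. Append two zero rows and any number of rational unit columns supported on these rows. The new indices have zero gain, so by Lemma~\ref{lem:bound} they are never selected while $\Jcal\subset\Scal$.
\item[(c)] A probe and one of its guards have inner products $\vartheta_{12}=-\frac78$ and $\vartheta_{13}=\vartheta_{23}=\frac18$. These satisfy $1-\vartheta_{12}^2=\vartheta_{13}-\vartheta_{12}\vartheta_{23}$. This is the boundary of the condition in \cite[Theorem 5.4(iv)]{SM} under which the first two columns can be selected before the third. The term $\eps w_l$ lets the rest of the residual decide whether they can.
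\end{itemize}
\end{remark}

\section{Undecidability of Exact Recovery on $\R_+^{N_1}\times\Z_+^{N_2}$}\label{sect:integer}

We use the following form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}. There is an integer polynomial $D$ such that the set $E$ of positive integers $t$ for which $D(t,\cdot)$ has a zero in positive integers is not computable. We first put this problem into a convenient form.

\begin{lemma}\label{lem:reciprocal}
Given $t$, one can compute a list of strict homogeneous linear inequalities with integer coefficients in $x_0,\ldots,x_d,1/x_0,\ldots,1/x_d$ that has a solution in positive integers with $x_0=1$ if and only if $t\in E$. Neither $d$ nor the number of inequalities depends on $t$.
\end{lemma}

\begin{proof}
Write $D$ as the difference of two nonzero polynomials with nonnegative coefficients. Introduce the variable $x_1=tx_0$ for the parameter, and a variable for each intermediate sum and product. This gives linear equations and equations $x''=xx'$ in positive integers. With $\psi(x):=x(x+1)$, we have $2xx'=\psi(x+x')-\psi(x)-\psi(x')$. After adding further variables, we may therefore assume that every nonlinear equation has the form $x'=x(x+1)$.

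Such an equation forces $x'\ge2$. For integers $x\ge1$ and $x'\ge2$, it is equivalent to
\[
\frac1{x'+1}<\frac1x-\frac1{x+1}<\frac1{x'-1}.
\]
Introduce variables for $x+x_0$ and $x'\pm x_0$. Finally, replace each homogeneous integer linear equation $F=0$ by $-x_0<F<x_0$.
\end{proof}

\begin{theorem}\label{thm:undecidable}
There exist integers $m,N_1,N_2$ and an index set $\Scal$ for which the following problem is undecidable: given $A\in\mathbb Q^{m\times(N_1+N_2)}$ with linearly independent unit columns, determine whether $A$ achieves exact recovery on $\R_+^{N_1}\times\Z_+^{N_2}$ for $\Scal$.
\end{theorem}

\begin{proof}
Let $\Lambda=\Z_+$. From the list in Lemma~\ref{lem:reciprocal} we build a system with one triple labeled $\circ$ and two triples labeled $i,\pm$ for each $i=0,\ldots,d$. Write $k_0:=k_{0,-}$ and $R_{i,\pm}:=80000\,(g_{i,\pm}-s_{i,\pm})$. The inequalities are:
\begin{itemize}
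\item[(Z1)] $k_\circ>49k_0$ and $g_\circ-s_\circ>k_0/700$;
\item[(Z2)] $|k_{i,+}-k_{i,-}|<k_0$, $\ g_{i,\pm}-k_{i,\pm}<k_0/2$, and $0<s_{i,-}-k_{i,-}<k_0/200<s_{i,+}-k_{i,+}$;
\item[(Z3)] each inequality of the list, written as $F>0$, with $x_i$ replaced by $k_{i,-}$, and with $1/x_i$ replaced by $R_{i,-}$ if its coefficient is positive and by $R_{i,+}$ otherwise.
\end{itemize}
We claim that this system is solvable over $\Z_+$ if and only if $t\in E$.

``Only if''. By (Z1) and (\ref{eqn:range}),
\[
\tfrac14\ge\dist(g_\circ,\Z_+)^2=(g_\circ-s_\circ)(g_\circ+s_\circ)>\frac{1.98\cdot49}{700}\,k_0^2>0.13\,k_0^2 .
\]
Hence $k_0=1$. By (Z2), $k_{i,+}=k_{i,-}=:x_i$. Each triple labeled $i,\pm$ satisfies $k<s\le g<k+\frac12$. Thus $k$ is the integer nearest to $g$, so that $s^2=2kg-k^2$, or equivalently,
\begin{equation}\label{eqn:reciprocal}
g-s=\frac{(s-k)^2}{2k}.
\end{equation}
By (Z2), this gives $R_{i,-}<1/x_i<R_{i,+}$. Therefore (Z3) implies that $(x_i)$ solves the list.

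``If''. Let $(x_i)$ solve the list. Take $(k_\circ,g_\circ,s_\circ)=(50,\,50.4016,\,50.4)$, which is a $\Z_+$-point. Take $k_{i,\pm}=x_i$ and $s_{i,\pm}=x_i+\frac1{200}\pm\delta$, and define $g_{i,\pm}$ by (\ref{eqn:reciprocal}). For small $\delta>0$, these are $\Z_+$-points, and (Z1) and (Z2) hold. Since $R_{i,\pm}\to1/x_i$ as $\delta\to0$, (Z3) holds as well. This proves the claim.

Apply Theorem~\ref{thm:construction} with $U=\infty$, together with Remark~\ref{rem:size}(a). The dimensions and index sets do not depend on $t$, and the resulting matrix achieves exact recovery if and only if $t\notin E$.
\end{proof}

For each fixed dimension, the conditions in \cite[Theorems 5.3 and 5.4]{SM} are first-order formulas over the reals, with rational coefficients, in the inner products of the columns. Such formulas are decidable by Tarski's theorem. Hence no condition of this kind characterizes exact recovery in the setting of Theorem~\ref{thm:undecidable}. The next result shows that one cannot restrict attention to vectors of computably bounded size either.

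\begin{corollary}
In the setting of Theorem~\ref{thm:undecidable}, there is no computable function $B$ such that every matrix $A$ failing to achieve exact recovery fails on some $z$ with $\|z\|\le B(A)$.
\end{corollary}

\begin{proof}
Suppose $B$ exists. Any $x$ that fits $y$ at least as well as $0$ satisfies $\|Ax\|\le2\|Az\|$. Any step $t$ of nonnegative gain satisfies $|t|\le2\|Az\|$. Since $A$ is injective, all integer variables needed to describe a failing run with $\|z\|\le B(A)$ range over a computable finite set. Failure is then a first-order sentence over the reals. It is thus decidable, contrary to Theorem~\ref{thm:undecidable}.
\end{proof}

\section{Exact Recovery on $\R_+^{N_1}\times\Lambda^{N_2}$ and on Boxes}\label{sect:real}

The realizability problem for simple order types asks whether there are points in the plane with a prescribed nonzero orientation for every triple. It is $\exists\R$-complete by Mn\"ev's universality theorem \cite{Mnev,Shor}; see \cite[Section 4]{Matousek}. Each orientation is the sign of a quadratic form in the coordinates of the points. Hence the following problem is $\exists\R$-hard:
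\begin{quote}
$(\mathbf Q)$: given finitely many quadratic forms $\sum_{i\le j}\chi_{ij}\zeta_i\zeta_j$ with integer coefficients, decide whether they are all positive at some $\zeta\in\R^d$.
\end{quote}

\begin{theorem}\label{thm:real}
Fix a closed set $\Lambda\subseteq\R_+$ that contains zero and differs from $\{0\}$ and $\R_+$. Given $N_1$, $N_2$, $\Scal$ and a rational matrix $A$ with linearly independent unit columns, it is $\forall\R$-hard to decide whether $A$ achieves exact recovery on $\R_+^{N_1}\times\Lambda^{N_2}$ for $\Scal$.
\end{theorem}

\begin{proof}
Some component of $\R_+\setminus\Lambda$ has a positive endpoint $\alpha\in\Lambda$. Fix a rational number $\omega$ with $0<|\omega|\le\frac1{200}$ such that $\alpha$ is a point of $\Lambda$ nearest to $(1+\omega)\alpha$. Then $\alpha$ is also nearest to every point between $\alpha$ and $(1+\omega)\alpha$.

Given an instance of $(\mathbf Q)$, we build a system with triples labeled $\circ,0,1,\ldots,d$ and $ij,\pm$ for $1\le i\le j\le d$. The inequalities are:
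\begin{itemize}
\item[(R1)] $|g_\circ-(1+\omega)k_\circ|<|\omega|k_\circ/10$ and $g_\circ-s_\circ>\omega^2k_\circ/3$;
\item[(R2)] the entry $g$ of every other triple lies strictly between $\frac13(2k_\circ+g_\circ)$ and $\frac13(k_\circ+2g_\circ)$, the order of these two numbers being fixed by the sign of $\omega$;
\item[(R3)] $s_{ij,-}<s_i+s_j-s_0<s_{ij,+}$;
\item[(R4)] $\sum_{i\le j}\chi_{ij}(g_{ij,\mp}-g_i-g_j+g_0)>0$ for each given form, where $g_{ij,-}$ is used if $\chi_{ij}>0$ and $g_{ij,+}$ otherwise.
\end{itemize}
By Theorem~\ref{thm:construction} with $U=\infty$, it suffices to show that this system is solvable over $\Lambda$ if and only if the instance of $(\mathbf Q)$ is solvable.

``Only if''. Let $W:=|g_\circ-k_\circ|$. By (R1), $0<W<1.1|\omega|k_\circ$. By (R1) and (\ref{eqn:range}),
\[
\dist(g_\circ,\Lambda)^2=(g_\circ-s_\circ)(g_\circ+s_\circ)>0.66\,\omega^2k_\circ^2>\big(\tfrac23W\big)^2 .
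\]
Among the points of $\Lambda$ on the segment joining $k_\circ$ and $g_\circ$, let $\alpha'>0$ be the one closest to $g_\circ$. It lies in the third of the segment adjacent to $k_\circ$. Every point of $\Lambda$ beyond $g_\circ$ is at distance more than $\frac23W$ from $g_\circ$. Hence $\alpha'$ is nearest to every point in the middle third. By (R2), each triple other than $\circ$ therefore satisfies $s^2=2\alpha'g-\alpha'^2$.

Put $\zeta_i:=s_i-s_0$. Then
\begin{equation}\label{eqn:product}
(s_i+s_j-s_0)^2-s_i^2-s_j^2+s_0^2=2\zeta_i\zeta_j .
\end{equation}
Since $s_{ij,-}>0$, squaring (R3) yields
\[
\alpha'(g_{ij,-}-g_i-g_j+g_0)<\zeta_i\zeta_j<\alpha'(g_{ij,+}-g_i-g_j+g_0).
\]
By (R4), all the quadratic forms are positive at $\zeta$.

``If''. Let $\zeta$ solve $(\mathbf Q)$. By homogeneity, it can be taken arbitrarily small. In every triple set $k:=\alpha$ and $g:=(s^2+\alpha^2)/(2\alpha)$, where
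\[
s_\circ:=\alpha\sqrt{1+2\omega},\qquad s_0:=\alpha\sqrt{1+\omega},\qquad s_i:=s_0+\zeta_i,\qquad s_{ij,\pm}:=s_0+\zeta_i+\zeta_j\pm\delta .
\]
Then $g_\circ=(1+\omega)\alpha$ and $g_0=(1+\omega/2)\alpha$. For small $\zeta$ and $\delta>0$, these triples are $\Lambda$-points satisfying (R2) and (R3). Condition (R1) holds because $g_\circ-s_\circ=\omega^2\alpha^2/(g_\circ+s_\circ)$. Finally, for fixed $\zeta$, (R4) follows from (\ref{eqn:product}) when $\delta$ is sufficiently small.
\end{proof}

For convex sets, the lower bound matches the upper bound of Section~\ref{sect:prelim}.

\begin{corollary}\label{coro:box}
With the dimensions as part of the input, deciding exact recovery for a fixed support is $\forall\R$-complete in each of the following cases:
\begin{itemize}
\item[(i)] $\Pcal=\R_+^{N_1}\times[0,1]^{N_2}$, and $A$ has unit columns;
\item[(ii)] $\Pcal=[0,1]^N$, and $A$ has nonzero columns, even if their norms take only two values.
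\end{itemize}
\end{corollary}

\begin{proof}
Membership follows from Proposition~\ref{prop:upper}(iii), and the hardness in (i) follows from Theorem~\ref{thm:real}. For (ii), use the same system with $\Lambda=[0,1]$, and apply Theorem~\ref{thm:construction} with $U=35N$. Multiply each continuous column by $U$ and divide its coordinate by $U$. This changes neither the gains nor the fitted vectors $Av$, and it turns $\Pcal$ into $[0,1]^N$.
\end{proof}

\begin{remark}\rm
Proposition~\ref{prop:upper}(i) shows that the hypotheses above cannot be dropped unless $\mathrm{NP}=\exists\R$. The excluded case $\Lambda=\R_+$ of Theorem~\ref{thm:real} is in coNP, and so is the cube when all columns have unit norm. Further, by Theorem~\ref{thm:construction}, either every run succeeds on every vector with support $\Scal$, or every run fails on one such vector. The lower bounds in Sections~\ref{sect:integer} and~\ref{sect:real} therefore hold for any tie-breaking rule.
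\end{remark}

\section{Conclusions}\label{sect:conclusion}

This paper shows that exact recovery for a fixed support via constrained matching pursuit can encode systems of polynomial inequalities as soon as a nonconic coordinate constraint in $\R_+$ is combined with the nonnegative constraint. The resulting problem is $\forall\R$-complete on boxes and undecidable on mixed-integer orthants. Our matrices contain pairs of columns with inner product $-\frac78$, and the support size in Theorem~\ref{thm:undecidable} is a large constant that we have not optimized. The results do not address uniform recovery of all $K$-sparse vectors. Natural further questions are the smallest support size at which undecidability occurs, and the decidability of exact recovery on $\Z_+^N$ with unnormalized columns.

\end{document}
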